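\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}

\title{A note on the empirical measure of a confluent diffusion:\\
$\cW_2$-convergence rates by a fixed point argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
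\maketitle

\begin{abstract}
We give a short proof of the mean quadratic and almost sure Wasserstein rates of
Chassagneux and Pag\`es for the empirical measure of a stationary, strongly
confluent diffusion with Lipschitz coefficients. The transition kernel is a
contraction, and Doob's inequality shows that the empirical measure is nearly a
fixed point of it. All the rates follow from the resulting maximal inequality,
with larger exponents and without ellipticity.
\end{abstract}

\section{Introduction}

This note is about the speed at which the empirical measure of a Stochastic
Differential Equation (SDE) approaches the invariant distribution in quadratic
Wasserstein distance. For confluent SDEs, the question arises in the ergodic
simulation of McKean--Vlasov equations, and Du, Jiang and Li \cite{DJL} gave a
rate in the mean by mollifying the measures. Chassagneux and Pag\`es \cite{CP}
combined mollification with the Poisson equation and obtained mean rates and,
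under uniform ellipticity, almost sure rates. The mean rates have since been
improved by means of the multiscale inequality of Fournier and Guillin \cite{FG}.
Schilling, Wang, Wu and Zhu \cite{SWWZ} apply it to mollified measures under
$\cW_1$-contractivity; their almost sure bounds rest on Bernstein inequalities and
assume an iterated Poincar\'e inequality or $L^2$-coercivity. Pag\`es and Panloup
\cite{PP} avoid mollification by using convergence in total variation, which they
derive from $\cW_1$-convergence under a Lipschitz strong Feller condition. See
also \cite{Kl,Ri} for contractive Markov chains. Our aim is to prove all the
assertions of Theorems 1.1 and 1.2 of \cite{CP} by one elementary argument.

We keep the framework of \cite{CP}. On a filtered probability space
$(\Omega,\mathcal A,\P,(\cF_t)_{t\ge0})$ satisfying the usual conditions and
carrying a $q$-dimensional $(\cF_t)$-Brownian motion $W$, consider
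\begin{equation}\label{eq sde}
\ud X_t=B(X_t)\,\ud t+\Sigma(X_t)\,\ud W_t ,
\end{equation}
where $B:\R^d\to\R^d$ and $\Sigma:\R^d\to\R^{d\times q}$. The Lipschitz and strong
confluence assumptions are that, for some $L,\alpha>0$ and all $x,y\in\R^d$,
\begin{align*}
(HL):&\quad |B(x)-B(y)|+\|\Sigma(x)-\Sigma(y)\|_F\le L|x-y|,\\
(HC):&\quad 2\big(B(x)-B(y)\,|\,x-y\big)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2 .
\end{align*}
Let $(P_t)_{t\ge0}$ be the transition semigroup of \eqref{eq sde}. The next lemma
is standard, and is proved in the appendix.

\begin{Lemma}\label{le basic}
Assume $(HL)$ and $(HC)$. Then $\mu\mapsto\mu P_t$ maps $\cP_2(\R^d)$ into itself and
\begin{equation}\label{eq contraction}
\cW_2(\mu P_t,\nu P_t)\le e^{-\alpha t/2}\,\cW_2(\mu,\nu),
\qquad \mu,\nu\in\cP_2(\R^d),\ t\ge0 .
\end{equation}
The SDE has exactly one invariant distribution $\hmu$. The moment
$m_a:=\int|y|^{2+a}\hmu(\ud y)$ is finite for $0<a<\alpha/L^2$, and for every $a>0$
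when $\Sigma$ is bounded.
\end{Lemma}

In the sequel $X_0\sim\hmu$, so that $X$ is stationary. Its empirical measure is
\[
\hnu_t=\frac1t\int_0^t\delta_{X_s}\,\ud s,\qquad t>0 .
\]

\begin{Theorem}\label{th main}
Assume $(HL)$ and $(HC)$. Let $a>0$ be any number such that $m_a<+\infty$, and put
\[
\beta_a=\frac{a}{(a+2)(d+4)} .
\]
\begin{enumerate}[i)]
\item As $t\to+\infty$, $\big(\E\,\cW_2^2(\hnu_t,\hmu)\big)^{\frac12}=O(t^{-\beta_a})$.
\item Almost surely, for every $\eta>0$,
$\cW_2(\hnu_t,\hmu)=o\big(t^{-\beta_a}(\log t)^{\frac12+\eta}\big)$.
\end{enumerate}
\end{Theorem}

For a bounded diffusion coefficient, $a$ may be taken as large as we wish.

\begin{Theorem}\label{th bounded}
Assume $(HL)$, $(HC)$ and that $\Sigma$ is bounded. For every $\zeta<\frac1{d+4}$,
\[
\big(\E\,\cW_2^2(\hnu_t,\hmu)\big)^{\frac12}=o(t^{-\zeta})
\qquad\text{and}\qquad
\cW_2(\hnu_t,\hmu)=o(t^{-\zeta})\quad\P\text{-a.s.}
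\]
\end{Theorem}

\begin{Remark}
These statements imply the six rates of \cite[Theorems 1.1 and 1.2]{CP}. Each of
those rates is of the form $t^{-\zeta}(\log t)^{\kappa}$, with $\kappa\ge0$ and
$\zeta$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
 & $m_a<+\infty$ & $\Sigma$ bounded\\ \hline
in $L^2$ & $\frac{a}{2(2(d+2)+a(d+3))}$ & $\frac1{2(d+3)}$\\
in $L^2$, $\Sigma$ uniformly elliptic & $\frac{a}{2(d+2)(a+2)}$ & $\frac1{2(d+2)}$\\
a.s., $\Sigma$ uniformly elliptic & $\frac{a^2}{2(2d+(a+2)(d+2)(a+d+2))}$ & $\frac1{2(d+2)}$
\end{tabular}
\end{center}
In each column no entry exceeds the middle one. Since $2(d+2)>d+4$, the middle
entries are strictly smaller than $\beta_a$ and $\frac1{d+4}$ respectively, and the
gap absorbs any logarithm. (The almost sure exponent in \cite[Proposition 4.1]{CP}
is slightly smaller than the one in the table, so it is covered too.)
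\end{Remark}

Here is the idea. Write $P=P_1$ and let
\[
\hnu_t^+=\frac1t\int_0^t\delta_{X_{s+1}}\,\ud s
\]
be the empirical measure of the path shifted by one unit of time. Since
$\hmu P=\hmu$, the triangle inequality and \eqref{eq contraction} give, path by path,
\begin{equation}\label{eq key}
\cW_2(\hnu_t^+,\hmu)\le\cW_2(\hnu_t^+,\hnu_tP)+e^{-\alpha/2}\,\cW_2(\hnu_t,\hmu).
\end{equation}
By stationarity the two distances to $\hmu$ have the same law, so the last term can
be absorbed into the left-hand side. We are left with $\hnu_t^+-\hnu_tP$, whose value
on \emph{any} Borel set is an average of martingale differences. As no regularity of
the test functions is needed, it is enough to count the mass in the cells of one
grid. This replaces the mollification, the Poisson equation, the elliptic regularity
theory, the Bismut--Elworthy--Li formula, the concentration inequalities and the
Kronecker lemmas used in \cite{CP}.

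The separate ingredients are classical. The absorption is the \emph{a posteriori}
error bound in Banach's fixed point theorem. Martingale differences
$f(X_{k+1})-Pf(X_k)$ are the usual way, going back to Breiman \cite{Br}, to show that
limit points of empirical measures are invariant. The comparison with averaged
conditional laws made for particle systems in \cite{DJLi} is in a similar spirit.
Bounding a transport cost by counting mass in cells goes back to Dudley \cite{Du},
see also \cite{BLG,FG}. Almost sure Wasserstein rates are drawn from maximal
inequalities in \cite{DM}, for independent samples. Our contribution is to combine
these tools through \eqref{eq key}; we are not aware of an earlier use of this
reduction for the present problem.

Section \ref{se prelim} contains two short lemmas. Section \ref{se L2} establishes the
maximal inequality and Theorem \ref{th main}(i). Section \ref{se as} deduces Theorem
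\ref{th main}(ii) and Theorem \ref{th bounded}, and ends with a remark on sharper
exponents.

\paragraph{Notations}
$\bullet$ We write $(\cdot\,|\,\cdot)$ and $|\cdot|$ for the Euclidean inner product and
norm, and $\|\cdot\|_F$ for the Frobenius norm.

$\bullet$ $\cP_2(\R^d)$ is the set of probability measures with a finite second moment,
and $\cW_2^2(\mu,\nu)$ is the infimum of $\E|Y-Z|^2$ over $Y\sim\mu$, $Z\sim\nu$. The
metric space $(\cP_2(\R^d),\cW_2)$ is complete, and convergence in it means weak
convergence together with convergence of second moments \cite[Chapter 6]{Vi}.

$\bullet$ We set $\mu(f)=\int f\,\ud\mu$, $Pf(x)=\int f(y)P(x,\ud y)$ and
$\mu P(A)=\int P(x,A)\,\mu(\ud x)$.

$\bullet$ The measures $\hnu_t$, $\hnu_t^+$ and $\hnu_tP$ are continuous in $t>0$, both for
$\cW_2$ and on each Borel set. Suprema over $t$ below are therefore measurable.

\section{About cells and preliminary estimates}\label{se prelim}

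We first compare $\hnu_t^+$ and $\hnu_tP$ on a single set. Only the Markov property and
stationarity are used.

\begin{Lemma}\label{le doob}
For every Borel set $A\subset\R^d$ and every integer $n\ge1$,
\begin{equation}\label{eq doob}
\E\Big[\sup_{0<t\le n}t\,\big|\hnu_t^+(A)-\hnu_tP(A)\big|\Big]\le2\sqrt{n\,\hmu(A)} .
\end{equation}
\end{Lemma}

\begin{proof}
Let $D_s=\mathbf 1_A(X_{s+1})-P(X_s,A)$. This variable is $\cF_{s+1}$-measurable, and the
Markov property gives
\[
\E[D_s\,|\,\cF_s]=0,\qquad \E[D_s^2]=\hmu(A)-\E[P(X_s,A)^2]\le\hmu(A).
\]
Hence, for fixed $u\in(0,1)$, the sums $M_j^u=\sum_{0\le k<j}D_{u+k}$ form an
$(\cF_{u+j})_{j\ge0}$-martingale with $\E[(M_n^u)^2]\le n\hmu(A)$. For $0<t\le n$,
\[
t\,\big|\hnu_t^+(A)-\hnu_tP(A)\big|=\Big|\int_0^tD_s\,\ud s\Big|
=\Big|\int_0^1\sum_{0\le k\le t-u}D_{u+k}\,\ud u\Big|
\le\int_0^1\max_{j\le n}|M_j^u|\,\ud u .
\]
By Doob's $L^2$ inequality, the last integrand has expectation at most $2\sqrt{n\hmu(A)}$.
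\end{proof}

Next we pass from sets to the Wasserstein distance. Given $R>0$ and an integer $K\ge1$,
cut $[-R,R)^d$ into half-open cubes $A_1,\dots,A_{K^d}$ of side $2R/K$, and let $A_0$ be
the complement of $[-R,R)^d$.

\begin{Lemma}\label{le grid}
Let $a>0$ and $g(x)=dR^2K^{-2}+R^{-a}|x|^{2+a}$. For all $\mu,\nu\in\cP_2(\R^d)$,
\[
\cW_2^2(\mu,\nu)\le3\mu(g)+3\nu(g)+6dR^2\sum_{j=0}^{K^d}|\mu(A_j)-\nu(A_j)| .
\]
\end{Lemma}

\begin{proof}
Let $\pi$ send each cube to its center, and $A_0$ to the origin. Since $|x|\ge R$ on
$A_0$, we have $|x-\pi(x)|^2\le g(x)$ for all $x$. The images $\bar\mu,\bar\nu$ of
$\mu,\nu$ under $\pi$ thus satisfy $\cW_2^2(\mu,\bar\mu)\le\mu(g)$ and
$\cW_2^2(\nu,\bar\nu)\le\nu(g)$. To transport $\bar\mu$ onto $\bar\nu$, leave the mass
$\mu(A_j)\wedge\nu(A_j)$ at the point $\pi(A_j)$, for each $j$. The remaining mass equals
$\frac12\sum_j|\mu(A_j)-\nu(A_j)|$ and travels a distance at most $2\sqrt d\,R$. So
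$\cW_2^2(\bar\mu,\bar\nu)\le2dR^2\sum_j|\mu(A_j)-\nu(A_j)|$. Now use the triangle
inequality and $(x+y+z)^2\le3(x^2+y^2+z^2)$.
\end{proof}

\section{$L^2$ convergence and a maximal inequality}\label{se L2}

\begin{Proposition}\label{pr max}
Under the assumptions of Theorem \ref{th main}, there is a constant $C$, depending only
on $d$, $\alpha$ and $m_a$, such that for every integer $n\ge1$,
\begin{equation}\label{eq max}
\E\Big[\sup_{0<t\le n}t\,\cW_2^2(\hnu_t,\hmu)\Big]\le C\,n^{1-2\beta_a}.
\end{equation}
\end{Proposition}

\begin{proof}
\textsc{Step 1} (\emph{Absorption}). Call $I_n$ the left-hand side of \eqref{eq max}, and set
\[
J_n=\E\Big[\sup_{0<t\le n}t\,\cW_2^2(\hnu_t^+,\hnu_tP)\Big].
\]
From $t\,\cW_2^2(\hnu_t,\hmu)\le2\int_0^t|X_s|^2\ud s+2t\,\hmu(|\cdot|^2)$ we see that $I_n$
is finite. The processes $(X_{s+1})_{s\ge0}$ and $(X_s)_{s\ge0}$ have the same law, so
$I_n$ is unchanged if $\hnu_t$ is replaced by $\hnu_t^+$. Multiply \eqref{eq key} by
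$\sqrt t$, take the supremum over $0<t\le n$ and then the $L^2(\P)$-norm. Minkowski's
inequality gives $\sqrt{I_n}\le\sqrt{J_n}+e^{-\alpha/2}\sqrt{I_n}$, that is,
\begin{equation}\label{eq absorb}
I_n\le(1-e^{-\alpha/2})^{-2}J_n .
\end{equation}

\noindent\textsc{Step 2} (\emph{Term $J_n$}). Apply Lemma \ref{le grid} to $\hnu_t^+$ and
$\hnu_tP$. The quantities
\[
t\,\hnu_t^+(g)=\int_0^tg(X_{s+1})\,\ud s
\qquad\text{and}\qquad
t\,\hnu_tP(g)=\int_0^tPg(X_s)\,\ud s
\]
are non-decreasing in $t$, and each has expectation $n\hmu(g)$ at $t=n$. Using Lemma
\ref{le doob} on each cell, we get
\[
J_n\le6n\,\hmu(g)+12dR^2\sqrt n\,\sum_{j=0}^{K^d}\sqrt{\hmu(A_j)} .
\]
By the Cauchy--Schwarz inequality the sum is at most $\sqrt{K^d+1}\le\sqrt{2K^d}$. Therefore
\[
\frac{J_n}{n}\le6m_aR^{-a}+6dR^2\Big(K^{-2}+2\sqrt{2K^d/n}\Big).
\]

\noindent\textsc{Step 3} (\emph{Conclusion}). Take $K=\lceil n^{\frac1{d+4}}\rceil$ and
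$R=n^{\frac2{(a+2)(d+4)}}$. The last bracket is then at most
$\big(1+2^{\frac{d+3}2}\big)n^{-\frac2{d+4}}$, and
$R^{-a}=R^2n^{-\frac2{d+4}}=n^{-2\beta_a}$. Together with \eqref{eq absorb}, this proves
\eqref{eq max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th main}(i)]
For $t\ge1$, take $n=\lceil t\rceil\le2t$ in \eqref{eq max}. As $0<2\beta_a<1$, we obtain
$\E\,\cW_2^2(\hnu_t,\hmu)\le2C\,t^{-2\beta_a}$.
\end{proof}

\section{The $a.s.$ convergence rate}\label{se as}

Because the supremum in \eqref{eq max} is inside the expectation, no further estimate is
required.

\begin{proof}[Proof of Theorem \ref{th main}(ii)]
For $k\ge1$, let
\[
S_k=\sup_{2^{k-1}\le t\le2^k}t^{2\beta_a}\,\cW_2^2(\hnu_t,\hmu).
\]
By \eqref{eq max} with $n=2^k$, we have
$\E S_k\le2^{(k-1)(2\beta_a-1)}\,C\,2^{k(1-2\beta_a)}\le2C$. For $\eta>0$, the series
$\sum_kk^{-1-2\eta}S_k$ thus has a finite expectation, so $S_k=o(k^{1+2\eta})$ almost
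surely. Since $k\le1+\log_2t$ when $t\ge2^{k-1}$, this is the announced rate. Taking $\eta$
rational gives one null set for all $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th bounded}]
By Lemma \ref{le basic}, $m_a$ is finite for every $a>0$. Since $\beta_a\to\frac1{d+4}$ as
$a\to+\infty$, we may apply Theorem \ref{th main} with an $a$ such that $\beta_a>\zeta$.
\end{proof}

\begin{Remark}
We used a single grid to keep the proof self-contained, and $\beta_a$ is not optimal. If one
is willing to quote \cite[Lemmas 5 and 6]{FG} in place of Lemma \ref{le grid}, the same
argument gives more. Let $G_0=(-1,1]^d$ and
$G_i=(-2^i,2^i]^d\setminus(-2^{i-1},2^{i-1}]^d$ for $i\ge1$, and let $\mathcal Q_\ell$ be the
partition of $G_0$ into $2^{d\ell}$ equal half-open cubes. Those lemmas state that, for all
$\mu,\nu\in\cP_2(\R^d)$,
\[
\cW_2^2(\mu,\nu)\le c_d\sum_{i,\ell\ge0}4^{i-\ell}\sum_{F\in\mathcal Q_\ell}
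\big|\mu(2^iF\cap G_i)-\nu(2^iF\cap G_i)\big| .
\]
The left-hand side of \eqref{eq doob} is also at most $2n\hmu(A)$, hence at most
$2(n\hmu(A))^{1-\theta}$ for $0<\theta\le\frac12$. H\"older's inequality in the sum over $F$,
and the bound $\hmu(G_i)=O(2^{-(2+a)i})$, then yield
\[
J_n\le C'n^{1-\theta}\sum_{i,\ell\ge0}2^{i((2+a)\theta-a)}\,2^{\ell(d\theta-2)} .
\]
The series converges if $\theta<\min(\frac2d,\frac a{a+2})$. By \eqref{eq absorb},
Proposition \ref{pr max} and both parts of Theorem \ref{th main} hold with $\theta/2$ in place
of $\beta_a$ for any such $\theta\le\frac12$, with constants that now also depend on $a$ and
$\theta$. Up to an arbitrarily small loss, this is the exponent of \cite[Theorem 1]{FG} for
independent samples.
\end{Remark}

\appendix
\section{Appendix}

\subsection{Contraction and moments: proof of Lemma \ref{le basic}}

1. Let $X^x$ be the solution started at $x$. Under $(HL)$, the usual estimate
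$\E|X_t^x|^2\le C_t(1+|x|^2)$ shows that $P_t$ preserves $\cP_2(\R^d)$. By It\^o's formula and
$(HC)$, the process $e^{\alpha t}|X_t^x-X_t^y|^2$ is a non-negative local supermartingale, so
\[
\E|X_t^x-X_t^y|^2\le e^{-\alpha t}|x-y|^2 .
\]
Integrating against an arbitrary coupling of $\mu$ and $\nu$ gives \eqref{eq contraction}.

By Banach's theorem, $P_1$ has a unique fixed point $\hmu$ in $\cP_2(\R^d)$. Each $\hmu P_t$
is also fixed by $P_1$, so $\hmu$ is invariant. By \eqref{eq contraction},
$\delta_xP_t\to\hmu$ weakly for every $x$. By dominated convergence, $\mu P_t\to\hmu$ weakly
for every probability measure $\mu$, so there is no other invariant distribution.

\medskip\noindent
2. Taking $y=0$ in $(HC)$ and $(HL)$, we find a constant $C_0$ such that
\[
2(B(x)\,|\,x)+\|\Sigma(x)\|_F^2\le-\alpha|x|^2+C_0(1+|x|),
\qquad
\|\Sigma(x)\|_F^2\le\lambda|x|^2+C_0(1+|x|),
\]
where $\lambda=L^2$ in general and $\lambda=0$ if $\Sigma$ is bounded. Let $a>0$ satisfy
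$a\lambda<\alpha$, and put $V(x)=(1+|x|^2)^{1+a/2}$. The generator $\cL$ of \eqref{eq sde}
satisfies
\begin{align*}
\cL V(x)&=\big(1+\tfrac a2\big)(1+|x|^2)^{a/2}
\Big(2(B(x)\,|\,x)+\|\Sigma(x)\|_F^2+a\,\frac{|\Sigma(x)^\top x|^2}{1+|x|^2}\Big)\\
&\le\big(1+\tfrac a2\big)(1+|x|^2)^{a/2}
\Big(-(\alpha-a\lambda)|x|^2+(1+a)C_0(1+|x|)\Big).
\end{align*}
Hence $\cL V\le c(M-V)$ for some $c,M>0$. The process $e^{ct}(V(X_t^0)-M)$ is then a local
supermartingale, bounded from below on bounded time intervals, and so a supermartingale. It
follows that $\E V(X_t^0)\le M+1$ for all $t$. Since $V$ is continuous and non-negative and
$\delta_0P_t\to\hmu$ weakly,
\[
m_a\le\hmu(V)\le\liminf_{t\to+\infty}\E V(X_t^0)\le M+1 . \tag*{$\Box$}
\]

\end{document}
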